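\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Almost Sure Equivalence of Stochastic Gradient Methods\\ with and without Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost sure theorems for momentum SGD (mSGD) are usually obtained one at a time, by adapting a proof written for SGD. We ask whether a constant momentum can change which asymptotic events have probability zero. First, for Robbins--Monro step sizes, smooth non-convex losses and nondegenerate noise, we couple mSGD with SGD so that, outside an event of small probability, their distance is of the order of one step at all times. Sampling from a finite data set is allowed, and the stationary set is arbitrary. Consequently, an asymptotic property of bounded trajectories that is insensitive to errors of this size holds almost surely for SGD from every initial state if and only if it does so for mSGD. Second, for Gaussian noise and a Lipschitz Hessian, we show that the two methods remain equivalent when the step sizes are only cube-summable. For equivalence of their virtual iterates modulo square-summable sequences, this condition is sharp. Third, for the same noise and losses, we prove that AdaGrad with momentum is equivalent to AdaGrad.
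\end{abstract}

\section{Introduction}

Let $g:\R^N\to\R$ be a loss function, and let $G(\theta,\xi)$ be an unbiased estimate of $\nabla g(\theta)$ computed from a sample $\xi$. Stochastic gradient descent (SGD) is the recursion
\begin{equation}\label{sgd}
x_{n+1}=x_n-\eta_nG(x_n,\xi_n).
\end{equation}
Adding the momentum of \citet{polyak}, with a constant coefficient $\alpha\in[0,1)$, gives mSGD:
\begin{equation}\label{msgd}
v_n=\alpha v_{n-1}+\epsilon_nG_n,\qquad \theta_{n+1}=\theta_n-v_n,\qquad G_n=G(\theta_n,\xi_n).
\end{equation}
We always match the step sizes by $\epsilon_n=(1-\alpha)\eta_n$. The norm form of AdaGrad, with or without momentum, is obtained from the choice
\begin{equation}\label{ada}
\eta_n=\alpha_0/\sqrt{S_n},\qquad S_n=S_{n-1}+|G_n|^2,\qquad \alpha_0>0,\quad S_0\ge0 .
\end{equation}

\citet{jin22} study the almost sure convergence of mSGD and AdaGrad to a connected set of stationary points, and they propose a rate for mSGD that improves with $\alpha$. Their convergence theorem for mSGD has the same form for every $\alpha$, but it does not say which connected set is reached, or how. Momentum might escape a degenerate saddle that traps SGD, or converge where SGD keeps wandering along the stationary set. This leads to our question.
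\begin{quote}
\emph{Is there an asymptotic behavior that has positive probability with momentum and probability zero without it, or the other way round?}
\end{quote}

An auxiliary estimate of theirs suggests the answer. Define the virtual iterate $z_n$ and the lag $l_n$ by
\[
\kappa=\frac{\alpha}{1-\alpha},\qquad l_n=\kappa v_{n-1},\qquad z_n=\theta_n-l_n .
\]
This standard change of variables \citep{yang,sebbouh} turns \eqref{msgd} into
\begin{equation}\label{virt}
z_{n+1}=z_n-\eta_nG_n,\qquad \theta_{n+1}=\alpha\theta_n+(1-\alpha)z_{n+1},\qquad l_{n+1}=\alpha(l_n+\eta_nG_n).
\end{equation}
Thus $z_n$ follows SGD with a gradient bias of size $O(|v_{n-1}|)$. Lemma~7 of \citet{jin22} states that $\sum_n|v_n|^2<\infty$. For Gaussian noise, this is the Cameron--Martin condition under which the bias can be absorbed into the noise without changing the null sets.

This observation fails in two important cases. Noise from a finite data set is discrete and cannot absorb a shift. For the step sizes of AdaGrad, the series diverges. We treat each of these cases, and our contributions are as follows.
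\begin{itemize}
\item For Robbins--Monro step sizes and general nondegenerate noise, we couple mSGD and SGD to within $O(\eta_n)$ over an infinite horizon (Theorem~\ref{t1}). From a common initial point, the laws of their limit sets differ by $O((\sum_n\eta_n^2)^{1/2})$ in total variation (Corollary~\ref{c1}). Almost sure theorems transfer in both directions (Theorem~\ref{t2}).
\item For Gaussian noise and a Lipschitz Hessian, the exact condition for $(z_n)$ and $(x_n)$ to be equivalent modulo $\ell^2$, for all losses, is $\sum_n\eta_n^3<\infty$ (Theorem~\ref{t3}).
\item For the same noise and losses, AdaGrad with and without momentum are equivalent up to errors of order $\sqrt{\log n/n}$ (Theorem~\ref{t4}).
\end{itemize}

Section~2 reviews related work, Section~3 states the results, and Section~4 concludes. All proofs are in the appendix.

\section{Related work}

\textbf{Almost sure behavior of mSGD and AdaGrad:} For momentum methods, stationarity and rates are studied by \citet{sebbouh}, \citet{jin22}, \citet{liu22} and \citet{jin25}, and convergence of the iterates by \citet{qiu}. The avoidance of unstable points proved by \citet{pemantle} has been extended to various momentum schemes by \citet{gadat}, \citet{barakat} and \citet{liu23}. Stability and convergence of AdaGrad are treated by \citet{jin24}, and rates with momentum by \citet{zou}. Each of these works establishes particular properties. We compare the null sets of the two methods, which also covers properties that have not been decided for either.

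\textbf{Comparison of mSGD with SGD:} The rescaling by $1-\alpha$ is classical. \citet{yuan} justify it in mean square for strongly convex losses and small constant steps. The closest work is that of \citet{wang}. They prove weak approximation over $O(1/\eta)$ steps, and they show that near a manifold of minimizers both methods have the same limit as $\eta\to0$ over $O(1/\eta^2)$ steps. They also let $\alpha$ tend to one, which we do not. For the comparison of averaged iterates near a nondegenerate minimizer, see \citet{suv} and the references there. These approximations do not compare events of probability zero. Our results concern one fixed schedule over an infinite horizon, on landscapes with saddles, and we know of no earlier result of this kind.

\textbf{Changes of measure:} Our criterion for absolute continuity is a standard one, in the tradition of \citet{kls}. Girsanov's theorem is used to compare Langevin algorithms with diffusions on finite horizons by \citet{dalalyan} and \citet{raginsky}. Steering one process toward another with a control of finite entropy is the method of asymptotic, or generalized, coupling \citep{hms,ks}. The principle that only the unstable directions need noise goes back at least to \citet{ems}. We use these ideas. For discrete noise, our control changes the sampling probabilities. This creates additional noise, and the main estimate shows that the resulting error is still of the order of one step. The correction used for Theorems~\ref{t3} and~\ref{t4} is related to the modified equations of \citet{kovachki}.

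\section{Main results}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. A \emph{run} of \eqref{msgd} starts at some time $m\ge1$ from a deterministic state $(\theta_m,v_{m-1})$. It starts \emph{at rest} if $v_{m-1}=0$. Terms with index below $m$ are set to zero. SGD is the case $\alpha=0$.

The increments of mSGD are correlated in a way that those of SGD are not, so the comparison has to ignore errors as small as one step. Let $\cE$ be a linear space of $\R^N$-valued sequences that contains all finitely supported sequences.

\begin{definition}[\textbf{Invariant event}]
A Borel set $A$ of sequences is $\cE$-invariant if $A+\cE=A$.
\end{definition}

\begin{definition}[\textbf{Equivalence}]
Two random sequences are equivalent modulo $\cE$ if their laws have the same $\cE$-invariant null sets.
\end{definition}

The following assumption is in force throughout.

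\begin{assum}\label{a1}
The loss $g$ is non-negative and differentiable, and $\nabla g$ is $c$-Lipschitz.
\end{assum}

\subsection{Equivalence of mSGD and SGD}

Put $W(\theta,\xi)=G(\theta,\xi)-\nabla g(\theta)$ and $\Sigma(\theta)=\E\, W(\theta,\xi)W(\theta,\xi)^{\sf T}$.

\begin{assum}\label{a2}
The samples $\xi_n$ are independent, with common law $\pi$ on a standard Borel space. The map $G$ is measurable, $\E W(\theta,\xi)=0$, and $\E|W(\theta,\xi)|^2\le M(1+g(\theta))$. For some $q\ge2$, the map $\theta\mapsto G(\theta,\cdot)$ is locally Lipschitz from $\R^N$ to $L^q(\pi)$.
\end{assum}

\begin{assum}\label{a3}
The steps $\eta_n>0$ are deterministic and non-increasing, with $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\infty$. There are $b>0$ and $B\ge1$ such that
\begin{equation}\label{slow}
\eta_k\le B\eta_ne^{b\,t_{k,n}}\quad(k\le n),\qquad\text{where } t_{k,n}=\sum_{j=k}^{n-1}\eta_j .
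\end{equation}
\end{assum}

The variance bound is that of \citet{jin22}. For a finite sum of smooth losses, the Lipschitz condition holds with every $q$. The steps $\eta_n=\gamma(n+n_0)^{-p}$, $1/2<p\le1$, satisfy \eqref{slow} with $B=1$ and $b=1/\gamma$, for every $n_0\ge0$. If $p<1$, any $b>0$ is allowed after increasing $B$.

\begin{definition}[\textbf{Regular point}]
A point $\theta$ is regular if $\Sigma(\theta)$ is positive definite, or if $g$ is $C^2$ near $\theta$ and $u^{\sf T}\nabla^2g(\theta)u>b|u|^2$ for all nonzero $u\in\ker\Sigma(\theta)$.
\end{definition}

For a finite sum, the first alternative says that the sample gradients do not lie in an affine hyperplane. It follows from the excitation condition used for saddle avoidance by \citet{pemantle} and \citet{liu23}, and it places no restriction on the shape of $g$. The second alternative allows noise of low rank.

Define
\[
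s_m=\Big(\sum_{n\ge m}\eta_n^2\Big)^{1/2},\qquad \cE_q=\Big\{(d_n):\ \sum_n\eta_n^2\,|d_n/\eta_n|^q<\infty\Big\}.
\]
By H\"older's inequality, $\cE_q\subset\cE_2=\ell^2$. Every $d\in\cE_q$ satisfies $d_n=o(\eta_n^{1-2/q})$ and $\sum_{k\le n}d_k=o(\sqrt n)$. Adding such a sequence therefore preserves convergence, the limit set, and the fluctuations of the averaged iterates at scale $n^{-1/2}$. If $q\ge4$, it also preserves the fluctuations of the last iterate at scale $\sqrt{\eta_n}$.

\begin{thm}\label{t1}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $Q$ be a compact set of regular points. Consider two runs $\theta,\theta'$ with coefficients $\alpha,\alpha'\in[0,1)$, both started at time $m$, and put
\[
\Lambda=1+\big(|z'_m-z_m|+|l_m|+|l'_m|\big)/\eta_m .
\]
There are a coupling of the two runs and an event $\Omega$ such that
\[
\Prob\big(\{\theta_n\in Q\text{ for all }n\ge m\}\setminus\Omega\big)\le C\Lambda s_m,
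\qquad
\big\|(\theta'_n-\theta_n)1_\Omega\big\|_q\le C\Lambda\eta_n\quad(n\ge m).
\]
In particular, $\theta'-\theta\in\cE_q$ almost surely on $\Omega$. The constant $C$ depends only on $g,G,\pi,Q,\alpha,\alpha',q,b,B$.
\end{thm}

Both runs in this coupling have their exact laws. The bounds do not grow with time, although two runs driven by the same samples can separate exponentially fast near a saddle.

\begin{cor}\label{c1}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that $Q=\{g\le g(\theta_1)+1\}$ is compact and consists of regular points. Start mSGD at rest at $\theta_1$, and start SGD at $x_1=\theta_1$. Then, for every $\cE_q$-invariant event $A$,
\[
|\Prob(\theta\in A)-\Prob(x\in A)|\le Cs_1 ,
\]
where $C$ has the same dependence as in Theorem~\ref{t1}.
\end{cor}

For $\eta_n=\gamma(n+n_0)^{-p}$, momentum thus changes the probability of selecting any given collection of stationary components by $O(n_0^{1/2-p})$. For null events there is no error term, and the initial steps need not be small.

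\begin{thm}\label{t2}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that every stationary point of $g$ is regular. Let $A$ be an $\cE_q$-invariant event consisting of bounded sequences. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Prob(\theta\in A)=0$ for every $\alpha\in[0,1)$, every starting time and every initial state.
\item[(ii)] For some $\alpha'\in[0,1)$ and infinitely many $m$, there is a dense set of points from which the run with coefficient $\alpha'$, started at rest at time $m$, lies in $A$ with probability zero.
\end{enumerate}
If the law of $G(\theta,\xi)$ has support $\R^N$ for every $\theta$, they are also equivalent to:
\begin{enumerate}
\item[(iii)] $\Prob(\theta\in A)=0$ for one coefficient, one starting time and one initial state.
\end{enumerate}
\end{thm}

For example, a set of stationary points, however degenerate, attracts bounded runs of mSGD with positive probability from some state if and only if it does so for SGD. Bounded runs of mSGD converge almost surely from every state if and only if those of SGD do. For $q\ge4$, laws of the iterated logarithm transfer with the same constants.

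Two examples show the limits of these statements. First, let $g(\theta)=\theta^2/2$ and $G(\theta,\xi)=\theta+\xi$, with $\xi$ uniform on $\{\pm1\}$ and $\eta_n=\gamma/n$. Both methods converge to zero. For SGD, $|x_{n+1}-x_n|/\eta_n\to1$. For mSGD, $\limsup|v_n|/\eta_n\le1$, and hence $|v_n|/\eta_n\le\alpha^2+(1-\alpha)^2+o(1)$ whenever $\xi_n\ne\xi_{n-1}$. So for $\alpha>0$, no coupling achieves $\theta_n-x_n=o(\eta_n)$ with positive probability. Second, regularity cannot be omitted from Theorem~\ref{t2}. For $g=1+\cos\theta$ without noise, the event $\{\theta_n\to0\}$ satisfies (ii) but not (i).

The first example also bears on the rate in Theorem~2 of \citet{jin22}. For $\epsilon_n=1/n$, that rate is a power of $1/n$ whose exponent grows like $(1-\alpha)^{-2}$, whereas here $\E|\nabla g(\theta_{n+1})|^2\ge n^{-2}$. Their proof uses a bound $\E|G|^2\le M\E|\nabla g|^2$, which uniform sampling does not imply. We use none of their theorems.

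\subsection{Equivalence beyond the Robbins--Monro condition}

If $\sum_n\eta_n^2=\infty$, the bias caused by momentum need not be square-summable. For smoother losses, however, its leading term is a discrete time derivative, which can be removed by displacing the trajectory slightly.

\begin{assum}\label{a4}
The Hessian of $g$ exists and is Lipschitz. Moreover, $G(\theta,\xi)=\nabla g(\theta)+\xi$, where the $\xi_n$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma$ is positive definite.
\end{assum}

In the next two theorems, the runs start at time $1$ from arbitrary, possibly different, states. The trajectories need not be bounded.

\begin{thm}\label{t3}
Let $\alpha\in(0,1)$. Let $\eta_n>0$ be deterministic, with $\eta_n\to0$ and $0\le\eta_n-\eta_{n+1}=O(\eta_n^2)$.
\begin{enumerate}
\item[(a)] If $\sum_n\eta_n^3<\infty$ and Assumptions~\ref{a1} and~\ref{a4} hold, then $(z_n)$ and $(x_n)$ are equivalent modulo $\ell^2$, and $\theta_n-z_n\to0$ almost surely.
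\item[(b)] If $\sum_n\eta_n^3=\infty$, then for $N=1$, $g(\theta)=\theta^2/2$ and $\Sigma=1$, some $\ell^2$-invariant event has probability one for $(x_n)$ and probability zero for $(z_n)$.
\end{enumerate}
\end{thm}

For $\eta_n=\gamma n^{-p}$ with $0<p\le1$, the condition is $p>1/3$. In this range, every almost sure statement about the limit set is shared by mSGD and SGD. Part (b) concerns equivalence modulo $\ell^2$; it does not assert that the limit sets differ.

\subsection{Equivalence for AdaGrad}

The steps \eqref{ada} are random and depend on the current sample. Moreover, a control applied to one gradient changes all later steps through $S_n$. The equivalence survives both effects.

\begin{thm}\label{t4}
Let Assumptions~\ref{a1} and~\ref{a4} hold, and fix $\alpha_0>0$. Let $(\theta_n)$ be generated by \eqref{msgd} and \eqref{ada} with $\alpha\in(0,1)$, and let $(x_n)$ be generated in the same way with $\alpha=0$ and its own accumulator. Then $(\theta_n)$ and $(x_n)$ are equivalent modulo the space of sequences that are $O(\sqrt{\log n/n})$.
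\end{thm}

Here $\eta_n$ is of order $n^{-1/2}$, so the error is much smaller than the fluctuation scale $\sqrt{\eta_n}$. The theorem needs neither coercivity nor a condition on the stationary set.

\section{Conclusion and Future Work}

Under nondegenerate noise and Robbins--Monro step sizes, a constant momentum affects the almost sure asymptotics of bounded runs only through the factor $1/(1-\alpha)$ in the step size. With Gaussian noise and a Lipschitz Hessian, this remains true for cube-summable steps and for AdaGrad. We have not proved the last two statements for noise from a finite data set. Our results also leave out non-isolated interpolating minima, which are not regular, and coefficients that tend to one.

\appendix

\section{Appendix Outline}

Section~B proves Theorem~\ref{t1}, Corollary~\ref{c1} and Theorem~\ref{t2}. Section~C proves Theorems~\ref{t3} and~\ref{t4}. Each section starts with its lemmas and a proof outline.

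The $\sigma$-field $\F_n$ contains all randomness used up to and including step $n$, and $\E_n=\E[\,\cdot\mid\F_{n-1}]$. A sequence is \emph{predictable} if its $n$th term is $\F_{n-1}$-measurable, as $\theta_n$ and $z_n$ are. We write $a_n=\nabla g(\theta_n)$. The constant $C$ may change from line to line.

\section{Equivalence of mSGD and SGD}

Lemmas~\ref{energy}, \ref{conv} and~\ref{entropy} are standard; for Lemma~\ref{conv}, compare \citet{jin22} and \citet{liu22}. We include their proofs.

\begin{lem}\label{energy}
Put $V_n=g(z_n)+c|l_n|^2/(1-\alpha)$. For arbitrary steps and arbitrary vectors $G_n$, the recursion \eqref{virt} satisfies
\begin{equation}\label{V}
V_{n+1}\le V_n-\eta_n\ip{a_n}{G_n}-\tfrac c2|l_n|^2+C|\eta_nG_n|^2 .
\end{equation}
Moreover, $\sqrt{g(\theta_n)}\le\sqrt{g(z_n)}+\sqrt{c/2}\,|l_n|$ and $|a_n|^2\le2cg(\theta_n)\le4cV_n$.
\end{lem}

\begin{lem}\label{conv}
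Under Assumptions~\ref{a1}--\ref{a3}, every run satisfies $\|l_n\|_2=O(\eta_n)$ and $a_n\to0$ almost surely.
\end{lem}

\begin{lem}\label{geom}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and put $\Sigma_R(\theta)=\E[WW^{\sf T}1_{|W|\le R}]$, where $W=W(\theta,\xi)$. The set of regular points is open. For each compact subset $Q$ of it, there are $K,R,r>0$ and $\mu>b$ such that
\begin{equation}\label{mono}
\ip{\nabla g(y')-\nabla g(y)}{y'-y}+K(y'-y)^{\sf T}\Sigma_R(y'')(y'-y)\ge\mu|y'-y|^2
\end{equation}
whenever $y,y',y''$ are within distance $r$ of a common point of $Q$.
\end{lem}

\begin{lem}\label{entropy}
Let $(\xi'_n)$ be adapted, and let the conditional law of $\xi'_n$ given $\F_{n-1}$ have density $\rho_n$ with respect to $\pi$. Put $H_n=\int\rho_n\log\rho_n\,d\pi$. The relative entropy of the law of $(\xi'_n)$ with respect to the product law $\pi^\infty$ is at most $\E\sum_nH_n$. If $\sum_nH_n<\infty$ almost surely, then this law is absolutely continuous with respect to $\pi^\infty$.
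\end{lem}

\subsection{Proof Outline of Theorems 1 and 2}

Step 1: We reweight the samples of the second run by an amount proportional to $D_n=z'_n-z_n$. This produces a restoring drift, and the two runs draw different samples with probability $O(|D_n|)$.

Step 2: The drift lowers $|D_n|^2$ by about $\eta_n|D_n|^2$, while the unequal samples raise it by about $\eta_n^2|D_n|$. The two effects balance when $|D_n|$ is of order $\eta_n$.

Step 3: The entropy cost of the reweighting is of order $\sum_n\E|D_n|^2$, hence of order $s_m^2$. With high probability, the reweighted samples can therefore be replaced by independent ones.

Step 4: An event of positive probability has conditional probability above $1/2$ from suitable late states. Since $s_m\to0$, coupling from those states proves Theorem~\ref{t2}.

\subsection{Proof of Lemma \ref{energy}}

Smoothness and $|\nabla g(z_n)-a_n|\le c|l_n|$ give
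\[
g(z_{n+1})\le g(z_n)-\eta_n\ip{a_n}{G_n}+\tfrac c2|l_n|^2+c|\eta_nG_n|^2 .
\]
By convexity, $|l_{n+1}|^2\le\alpha|l_n|^2+(1-\alpha)\kappa^2|\eta_nG_n|^2$. Together these yield \eqref{V}. Since $g\ge0$, we have $|\nabla g|^2\le2cg$. Hence $g(\theta_n)\le g(z_n)+\sqrt{2cg(z_n)}\,|l_n|+c|l_n|^2/2$, which gives the remaining claims. \qed

\subsection{Proof of Lemma \ref{conv}}

By Lemma~\ref{energy}, $\E_n|G_n|^2\le C(1+V_n)$. Taking expectations in \eqref{V} and using $\sum\eta_n^2<\infty$, we get
\[
\sup_n\E V_n<\infty,\qquad \sum_n\E\big(\eta_n|a_n|^2+|l_n|^2\big)<\infty .
\]
Thus $\|l_{n+1}\|_2\le\alpha\|l_n\|_2+C\eta_n$. Choose $k_0$ with $\alpha e^{b\eta_{k_0}}<1$. By \eqref{slow}, $\eta_k\le B\eta_ne^{b\eta_{k_0}(n-k)}$ for $k_0\le k\le n$. Iterating from $k_0$ gives $\|l_n\|_2=O(\eta_n)$.

The martingale $\sum_n\eta_nW(\theta_n,\xi_n)$ is bounded in $L^2$, so it converges almost surely. Let $n(k)$ be the first $n$ with $t_{k,n}\ge1$. For large $k$ we have $t_{k,n(k)}\le2$, and so
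\[
\max_{k\le j<n(k)}|z_j-z_k|\le\Big(2\sum_{i\ge k}\eta_i|a_i|^2\Big)^{1/2}+o(1)\longrightarrow0 .
\]
Since $l_n\to0$, it follows that $\max_{k\le j<n(k)}|a_j-a_k|\to0$. Also $\min_{k\le j<n(k)}|a_j|^2\le\sum_{i\ge k}\eta_i|a_i|^2\to0$. Hence $a_k\to0$. \qed

\subsection{Proof of Lemma \ref{geom}}

The map $\theta\mapsto W(\theta,\cdot)$ is continuous into $L^2(\pi)$. Thus $\Sigma$ is continuous, and $\Sigma_R\to\Sigma$ locally uniformly as $R\to\infty$, by uniform integrability.

Let $\theta$ be regular. If $\Sigma(\theta)$ is positive definite, then $-cI+K\Sigma(\theta)\succ bI$ for large $K$. In the other case, compactness of the unit sphere gives $\nabla^2g(\theta)+K\Sigma(\theta)\succ bI$ for large $K$. Either inequality persists, with a uniform margin, when its matrices are evaluated at arbitrary, possibly different, points of a small ball around $\theta$. This proves openness. The inequality also persists when $\Sigma$ is replaced by $\Sigma_R$ with $R$ large, which gives \eqref{mono} on that ball.

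Cover $Q$ by finitely many of the concentric balls of half the radius. The left side of \eqref{mono} is non-decreasing in $K$ and $R$. We may therefore take the largest $K$ and $R$, the smallest $\mu$, and a sufficiently small $r$. \qed

\subsection{Proof of Lemma \ref{entropy}}

The conditional law of $\xi'_n$ given its predecessors is a mixture of the laws $\rho_n\pi$. The chain rule and the convexity of relative entropy give the first claim. For the second, replace the samples by fresh independent ones from the first $n$ with $\sum_{k\le n}H_k>L$ onward. This decision is predictable. The modified sequence has relative entropy at most $L$, so its law is absolutely continuous. It equals $(\xi'_n)$ on $\{\sum_nH_n\le L\}$. Now let $L\to\infty$. \qed

\subsection{Proof of Theorem \ref{t1}}

We may assume that $\Lambda s_m$, and hence $\eta_m$, is below a small constant with the stated dependence. Otherwise we take $\Omega=\emptyset$ and $C$ large.

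\emph{Construction.} Take $K,R,r,\mu$ from Lemma~\ref{geom}, and decrease $r$ so that $r\le1$ and $2KRr\le1$. Put
\[
D_n=z'_n-z_n,\qquad e_n=|l_n|+|l'_n|,\qquad \tau=\inf\{n\ge m:\ \theta_n\notin Q\ \text{ or }\ |D_n|+e_n>r\}.
\]
For $n<\tau$, the points $z_n,z'_n,\theta'_n$ are within distance $r$ of $\theta_n\in Q$. Let $\varphi(\theta,\cdot)$ be the function $W(\theta,\cdot)1_{|W(\theta,\cdot)|\le R}$ minus its mean, so that $|\varphi|\le2R$. Then
\[
\rho_n(\xi)=1+K\ip{D_n}{\varphi(\theta'_n,\xi)}1_{n<\tau}
\]
is a probability density with respect to $\pi$. Given $\F_{n-1}$, draw $\xi_n$ from $\pi$. With probability $\min(1,\rho_n(\xi_n))$ set $\xi'_n=\xi_n$, and otherwise draw $\xi'_n$ from the normalization of $(\rho_n-1)^+\pi$. Then $\xi'_n$ has conditional law $\rho_n\pi$. Drive the first run by $\xi_n$ and, for now, the second by $\xi'_n$.

\emph{One step.} We have $D_{n+1}=D_n-\eta_nY_n$, where $Y_n=G(\theta'_n,\xi'_n)-G(\theta_n,\xi_n)$. Work on $\{n<\tau\}$. Since $\E[W\varphi^{\sf T}]=\Sigma_R$,
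\[
\E_nY_n=\nabla g(\theta'_n)-\nabla g(\theta_n)+K\Sigma_R(\theta'_n)D_n .
\]
Applying \eqref{mono} to $z_n,z'_n,\theta'_n$ gives
\begin{equation}\label{drift}
\ip{D_n}{\E_nY_n}\ge\mu|D_n|^2-ce_n|D_n| .
\end{equation}
Restricted to $\{\xi_n\ne\xi'_n\}$, the conditional laws of the two samples are $(1-\rho_n)^+\pi$ and $(\rho_n-1)^+\pi$. Add and subtract $G(\theta'_n,\xi_n)$ in $Y_n$. For $j\in\{2,q\}$, Assumption~\ref{a2} gives
\begin{equation}\label{moment}
\E_n|Y_n|^j\le C\int|G(\theta'_n,\cdot)|^j\,|\rho_n-1|\,d\pi+C|\theta'_n-\theta_n|^j\le C(|D_n|+e_n).
\end{equation}
For $q\ge2$, Taylor's formula gives $|d-y|^q\le|d|^q-q|d|^{q-2}\ip dy+C(|d|^{q-2}|y|^2+|y|^q)$. By \eqref{drift} and \eqref{moment},
\[
\E_n|D_{n+1}|^q\le(1-q\mu\eta_n)|D_n|^q+C\eta_n\Big[e_n|D_n|^{q-1}+\big(\eta_n|D_n|^{q-2}+\eta_n^{q-1}\big)\big(|D_n|+e_n\big)\Big].
\]
Every monomial in the bracket has total degree $q$ in $(|D_n|,e_n,\eta_n)$ and degree at most $q-1$ in $|D_n|$. Fix $\nu\in(b,\mu)$. Young's inequality yields
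\begin{equation}\label{rec}
\E_n|D_{n+1}|^q\le(1-q\nu\eta_n)|D_n|^q+C\eta_n(e_n^q+\eta_n^q)\qquad\text{on }\{n<\tau\}.
\end{equation}

\emph{Iteration.} Let $\beta=\max(\alpha,\alpha')$. Since $\eta_m$ is small, we have $\beta e^{b\eta_m}\le(1+\beta)/2$ and $q\nu\eta_m\le1$. Before time $\tau$, the stochastic gradients of both runs have bounded conditional $q$th moments, because $\rho_n\le2$. By \eqref{virt} and \eqref{slow},
\[
\|e_n1_{n\le\tau}\|_q\le\beta^{n-m}\Lambda\eta_m+C\sum_{k=m}^{n-1}\beta^{n-k}\eta_k\le C\Lambda\eta_n .
\]
Insert this in \eqref{rec}, iterate, and use \eqref{slow} again:
\begin{align*}
\E\big[|D_n|^q1_{n\le\tau}\big]
&\le\Lambda^q\eta_m^qe^{-q\nu t_{m,n}}+C\Lambda^q\sum_{k=m}^{n-1}\eta_k^{q+1}e^{-q\nu t_{k+1,n}}\\
&\le C\Lambda^q\eta_n^q\Big(1+\sum_{k=m}^{n-1}\eta_ke^{-q(\nu-b)t_{k,n}}\Big).
\end{align*}
The last sum is at most $\int_0^\infty e^{-q(\nu-b)t}\,dt$. We have proved
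\begin{equation}\label{key}
\big\|(|D_n|+e_n)1_{n\le\tau}\big\|_q\le C\Lambda\eta_n .
\end{equation}
By Chebyshev's inequality and a union bound,
\begin{equation}\label{exit}
\Prob(\tau<\infty,\ \theta_\tau\in Q)\le r^{-2}\sum_{n\ge m}\E\big[(|D_n|+e_n)^21_{n\le\tau}\big]\le C\Lambda^2s_m^2 .
\end{equation}

\emph{Restoring the law of the second run.} We have $H_n\le\int(\rho_n-1)^2d\pi\le C|D_n|^21_{n<\tau}$. By \eqref{key}, Lemma~\ref{entropy} and Pinsker's inequality, the law of the whole sequence $\xi'$ is within $C\Lambda s_m$ of $\pi^\infty$ in total variation. On an extension of the probability space, there is therefore a sequence $\xi''$ with law $\pi^\infty$ such that $\Prob(\xi''\ne\xi')\le C\Lambda s_m$.

Drive the second run by $\xi''$ instead, and put $\Omega=\{\tau=\infty,\ \xi''=\xi'\}$. Both runs now have their correct laws, and on $\Omega$ the second run is unchanged. The first bound of the theorem follows from \eqref{exit}. The second follows from \eqref{key} and $|\theta'_n-\theta_n|\le|D_n|+e_n$. It implies $\E[1_\Omega\sum_n\eta_n^{2-q}|\theta'_n-\theta_n|^q]<\infty$, which proves the last claim. \qed

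\subsection{Proof of Corollary \ref{c1}}

Here $\Lambda=1$, and we may assume $s_1\le1$. By Theorem~\ref{t1}, it suffices to show that the exit time $\sigma$ of $\theta_n$ from $Q$ satisfies $\Prob(\sigma<\infty)\le Cs_1$.

Before time $\sigma$, both $|a_n|$ and $\E_n|G_n|^2$ are bounded. Thus $\E\sum_{n<\sigma}|\eta_nG_n|^2\le Cs_1^2$. Since $l_1=0$, this gives $\E\sup_{n\le\sigma}|l_n|^2\le Cs_1^2$. The martingale $\sum_{n<\sigma}\eta_n\ip{a_n}{W(\theta_n,\xi_n)}$ has $L^2$ norm at most $Cs_1$. Summing \eqref{V} and applying Doob's inequality gives $\E\sup_{n\le\sigma}(V_n-V_1)\le Cs_1$.

Now $V_1=g(\theta_1)$ and $\sqrt{g(\theta_n)}\le\sqrt{V_n}+\sqrt{c/2}\,|l_n|$. An exit therefore requires $V_\sigma-V_1>1/2$ or $|l_\sigma|>\delta$, for a constant $\delta>0$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{t2}}

Clearly (i) implies (ii) and (iii). Suppose that (i) fails, so that some run has $\Prob(\theta\in A)>0$. By Lemma~\ref{conv}, almost surely on this event the limit set is a compact set of stationary points. Exhaust the open set of regular points by compact sets whose interiors cover it. For one such set $Q$ and some $m_0$, the event
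\[
F=\{\theta\in A,\ \theta_n\in Q\text{ for all }n\ge m_0\}
\]
has positive probability.

By L\'evy's zero--one law, $\Prob(F\mid\F_{m-1})\to1_F$. So for all large $m$, this conditional probability exceeds $1/2$ on an event of probability greater than $\Prob(F)/2$. By Lemma~\ref{conv}, there is $L$ with $\Prob(|l_m|>L\eta_m)<\Prob(F)/2$ for all $m$. By the Markov property, for every large $m$ there is thus a deterministic state $(\theta_m,z_m)$, with $|l_m|\le L\eta_m$, from which the run stays in $Q$ and lies in $A$ with probability greater than $1/2$.

Fix any $\alpha'$, and let $\mathcal B_m$ be the open ball with center $z_m$ and radius $\eta_m$. Every state with $\theta'_m,z'_m\in\mathcal B_m$ gives $\Lambda\le L+4$. By Theorem~\ref{t1} and the invariance of $A$, the run from any such state satisfies
\begin{equation}\label{pos}
\Prob(\theta'\in A)\ge\tfrac12-C(L+4)s_m\ge\tfrac14
\end{equation}
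for all large $m$. Every dense set meets $\mathcal B_m$, so (ii) fails.

Finally, assume full support and consider any run $\theta'$. By \eqref{virt}, each of $\theta'_{n+1}$ and $z'_{n+1}$ has full support given the past. For large $m$, with positive probability we thus have $\theta'_{m-1}\in\mathcal B_m$ and then $z'_m\in\mathcal B_m$. In that case $\theta'_m\in\mathcal B_m$, by convexity. By \eqref{pos}, (iii) fails. \qed

\section{Equivalence under Gaussian noise}

Assumptions~\ref{a1} and~\ref{a4} hold in this section, and $\alpha\in(0,1)$ and $\kappa=\alpha/(1-\alpha)$ are fixed. We compare the methods with coefficients $\alpha$ and $0$. Either both use the same deterministic steps, or each uses \eqref{ada} with its own accumulator.

Call either one of the methods the \emph{reference} and the other the \emph{follower}. Quantities of the reference are unprimed, and those of the follower are primed. The reference is an ordinary run. The follower is driven by the vectors $G'_n=G_n+u_n$, where $u_n$ is a predictable control. Put $D_n=z'_n-z_n$, and define
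\[
y_1=\theta_1,\qquad y_{n+1}=\alpha y_n+(1-\alpha)z_{n+1},\qquad w_n=y_n-z_n,\qquad h_n=\pm\kappa\nabla g(y_n).
\]
The sign is $+$ if the reference has momentum, in which case $y_n=\theta_n$. Otherwise the sign is $-$, and $z_n=\theta_n$. In both cases $h_n$ is predictable, and
\begin{equation}\label{w}
w_{n+1}=\alpha(w_n+\eta_nG_n)=\kappa(y_n-y_{n+1}),\qquad |h_n|\le\kappa(|a_n|+c|w_n|).
\end{equation}

\begin{lem}\label{reduce}
Suppose that, almost surely,
\[
(\eta_nG_n)\in\ell^4,\qquad (D_n)\in\ell^2,\qquad (u_n-h_n+h_{n-1})_{n\ge2}\in\ell^2 .
\]
Then the law of the controlled follower is absolutely continuous with respect to the law of an ordinary run of its method from the same state.
\end{lem}

\begin{lem}\label{adabound}
For the steps \eqref{ada} and any momentum coefficient in $[0,1)$, an ordinary run satisfies, almost surely,
\[
S_n\asymp n,\qquad |a_n|+|G_n|=O(\sqrt{\log n}),\qquad \sum_{k\le n}|a_k|^2=O(\sqrt n\log n).
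\]
\end{lem}

The constants in almost sure estimates may depend on the sample path. We use the following form of the martingale strong law: for predictable vectors $\zeta_k$,
\begin{equation}\label{slln}
\sum_{k\le n}\ip{\zeta_k}{\xi_k}=O(1)+o\Big(\sum_{k\le n}|\zeta_k|^2\Big)\qquad\text{almost surely.}
\end{equation}

\subsection{Proof Outline of Theorems 3 and 4}

Step 1: Up to square-summable terms, the bias caused by momentum is $h_{n-1}-h_n$. This is the content of Lemma~\ref{reduce}.

Step 2: We cancel this bias by keeping $D_{n+1}$ close to $-\eta_nh_n$, which is square-summable when the steps are cube-summable. For AdaGrad we also cap the control, so that it has little effect on the accumulator.

Step 3: If an invariant event is null for the method of the follower, then it is null for the controlled follower, and hence for the reference. Either method can be the reference, so we obtain equivalence.

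Step 4: For the converse, a weighted empirical variance distinguishes the two methods.

\subsection{Proof of Lemma \ref{reduce}}

The controlled follower is the output of its method on the noise sequence
\[
\xi'_n=G'_n-\nabla g(\theta'_n)=\xi_n+r_n,\qquad r_n=u_n+\nabla g(\theta_n)-\nabla g(\theta'_n).
\]
The shift $r_n$ is predictable, and its entropy cost is $H_n=r_n^{\sf T}\Sigma^{-1}r_n/2$. By Lemma~\ref{entropy}, it suffices to show that $r\in\ell^2$ almost surely.

If the reference has momentum, then $\theta=y$ and $\theta'=z+D$. Otherwise $\theta=z$ and
\[
\theta'_{n+1}-y_{n+1}=\alpha(\theta'_n-y_n)+(1-\alpha)D_{n+1},
\]
so $\theta'-y\in\ell^2$. In both cases, $\nabla g(\theta_n)-\nabla g(\theta'_n)$ equals $\pm(\nabla g(y_n)-\nabla g(z_n))$ up to an $\ell^2$ sequence. Since the Hessian is Lipschitz and $y_{n-1}-y_n=w_n/\kappa$,
\[
\nabla g(y_n)-\nabla g(z_n)=\nabla^2g(y_n)w_n+O(|w_n|^2)=\kappa\big(\nabla g(y_{n-1})-\nabla g(y_n)\big)+O(|w_n|^2).
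\]
By \eqref{w}, $w\in\ell^4$. Hence $r_n$ equals $u_n-h_n+h_{n-1}$ up to an $\ell^2$ sequence. \qed

\subsection{Proof of Lemma \ref{adabound}}

Almost surely, $|\xi_n|=O(\sqrt{\log n})$ and $\sum_{k\le n}|\xi_k|^2=O(n)$. The conditional density of $G_n$ is uniformly bounded, so $\Prob(|G_n|\ge\delta\mid\F_{n-1})\ge1/2$ for a fixed $\delta>0$. The strong law for bounded martingale differences gives $\liminf S_n/n>0$. Also $S_1>0$ almost surely.

Since $|\eta_nG_n|\le\alpha_0$, the sequences $l_n$, $\theta_{n+1}-\theta_n$ and $a_{n+1}-a_n$ are bounded. Thus $|G_n|\le|G_{n-1}|+O(\sqrt{\log n})$. This gives $S_n\le3S_{n-1}+O(\log n)$, and so $\eta_{n-1}=O(\eta_n)$. We also have $S_n=O(n^3)$, whence
\[
\sum_{k\le n}|\eta_kG_k|^2\le\alpha_0^2\big(1+\log(S_n/S_1)\big)=O(\log n).
\]

Put $P_n=\sum_{k\le n}\eta_k|a_k|^2$ and $a_n^*=\max_{k\le n}|a_k|$. Summing \eqref{V} gives
\[
V_{n+1}+P_n\le O(\log n)-\sum_{k=2}^n\eta_{k-1}\ip{a_k}{\xi_k}+\sum_{k=2}^n(\eta_{k-1}-\eta_k)|a_k||\xi_k| .
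\]
By \eqref{slln} and $\eta_{k-1}^2=O(\eta_k)$, the first sum is at most $O(1)+P_n/2$ in absolute value. The second is at most $\eta_1a_n^*\max_{k\le n}|\xi_k|$. Therefore
\[
V_{n+1}+P_n/2\le O(\log n)+a_n^*\,O(\sqrt{\log n}).
\]
As $|a_k|^2\le4cV_k$, we obtain $(a_n^*)^2\le O(\log n)+a_n^*O(\sqrt{\log n})$. Hence $a_n^*=O(\sqrt{\log n})$ and $P_n=O(\log n)$.

Finally, $\sum_{k\le n}|a_k|^2\le P_n/\eta_n=O(\sqrt{S_n}\log n)$. Thus $S_n=O(\sqrt{S_n}\log n)+O(n)$, which forces $S_n=O(n)$ and completes the proof. \qed

\subsection{Proof of Theorem \ref{t3}}

Put $T_n=\sum_{k\le n}\eta_k^3$. For either method, $\E_n|G_n|^2=|a_n|^2+\operatorname{tr}\Sigma$. So \eqref{V} gives, for large $n$,
\begin{equation}\label{gauss}
\E V_{n+1}\le\E V_n-\tfrac12\eta_n\E|a_n|^2-\tfrac c2\E|l_n|^2+C\eta_n^2 .
\end{equation}
Multiply by $\eta_n$, use $\eta_{n+1}\le\eta_n$ and $V_{n+1}\ge0$, and sum. This yields
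\begin{equation}\label{cube}
\sum_{k\le n}\eta_k^2\,\E|a_k|^2=O(T_n).
\end{equation}

\emph{Part (a).} By \eqref{cube}, $(\eta_na_n)\in\ell^2$ almost surely. Also $(\eta_n\xi_n)\in\ell^4$ almost surely. Hence $(\eta_nG_n)\in\ell^4$, and \eqref{w} gives $w\in\ell^4$ and $(\eta_nh_n)\in\ell^2$.

We have $D_{n+1}=D_n-\eta_nu_n$. Choose $u_n=h_n+D_n/\eta_n$. Then $D_{n+1}=-\eta_nh_n$, and for $n\ge2$,
\[
u_n-h_n+h_{n-1}=(1-\eta_{n-1}/\eta_n)h_{n-1}=O(\eta_{n-1}|h_{n-1}|).
\]
Lemma~\ref{reduce} applies with either method as the reference. Since $D\in\ell^2$, the virtual iterates are equivalent modulo $\ell^2$. For mSGD, $\theta_n-z_n=w_n\to0$.

\emph{Part (b).} Now $a_n=\theta_n$ and $T_n\to\infty$. For either method, $V_n\le\theta_n^2+Cl_n^2$. So \eqref{gauss} gives $\E V_{n+1}\le(1-\eta_n/2)\E V_n+C\eta_n^2$ for large $n$. Hence $\theta_n$ and $z_n$ are bounded in $L^2$. Since $\eta_{n+1}/\eta_n\to1$, \eqref{virt} and \eqref{cube} give
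\begin{equation}\label{quad}
\|l_n\|_2=O(\eta_n),\qquad\sum_{k\le n}\eta_k^2\,\E(\theta_k^2+z_k^2)=O(T_n).
\end{equation}
For a real sequence $X$, define
\[
\Phi_n(X)=\frac1{T_n}\sum_{k\le n}\big((2\eta_k-\eta_k^2)X_k^2-\eta_k^2\big),\qquad
\Psi_n(X)=\frac1{T_n^2}\sum_{k\le n}\eta_k^2X_k^2 .
\]
Sum over $k\le n$ the identity
\[
z_{k+1}^2-z_k^2=-2\eta_kz_k(z_k+l_k+\xi_k)+\eta_k^2(\theta_k+\xi_k)^2 .
\]
By \eqref{quad}, the martingales $\sum\eta_kz_k\xi_k$, $\sum\eta_k^2\theta_k\xi_k$ and $\sum\eta_k^2(\xi_k^2-1)$ have variance $O(T_n)$. By the Cauchy--Schwarz inequality,
\[
\E\sum_{k\le n}\eta_k^2|\theta_k^2-z_k^2|\le C\Big(T_n\sum_{k\le n}\eta_k^4\Big)^{1/2}=o(T_n).
\]
Writing $o_P$ for negligibility in probability, we obtain
\begin{equation}\label{stat}
T_n\Phi_n(z)=-2\sum_{k\le n}\eta_kz_kl_k+o_P(T_n).
\end{equation}
For SGD we have $l_k=0$, so $\Phi_n(x)\to0$ in probability. By \eqref{quad}, $\Psi_n(x)\to0$ in probability as well.

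For mSGD and $k\ge2$ we have $l_k=\kappa(\theta_{k-1}-\theta_k)$, and therefore
\[
-2z_kl_k=(2+1/\kappa)\,l_k^2-\kappa(\theta_{k-1}^2-\theta_k^2).
\]
Summation by parts shows that $\sum_{k=2}^n\eta_k(\theta_{k-1}^2-\theta_k^2)$ is bounded in $L^1$. Moreover,
\[
l_{k+1}^2\ge\alpha^2\eta_k^2\xi_k^2+2\alpha^2\eta_k(l_k+\eta_k\theta_k)\xi_k .
\]
Sum this with the weights $\eta_{k+1}\sim\eta_k$. The martingale terms have variance $O(\sum_{k\le n}\eta_k^6)$, so $\sum_{k\le n}\eta_kl_k^2\ge\alpha^2T_n+o_P(T_n)$. By \eqref{stat}, $\Prob(\Phi_n(z)\ge\alpha^2)\to1$.

Choose a deterministic subsequence $(n_j)$ along which, almost surely, $\Phi_{n_j}(x)\to0$, $\Psi_{n_j}(x)\to0$ and $\liminf\Phi_{n_j}(z)\ge\alpha^2$. Then the event
\[
A=\{X:\ \Phi_{n_j}(X)\to0,\ \Psi_{n_j}(X)\to0\}
\]
has probability one for $x$ and zero for $z$. It is $\ell^2$-invariant, because for each $d\in\ell^2$ there is a constant $C_d$ with
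\[
\Psi_n(X+d)\le2\Psi_n(X)+\frac{C_d}{T_n^2},\qquad|\Phi_n(X+d)-\Phi_n(X)|\le C_d\Big(\Psi_n(X)^{1/2}+\frac1{T_n}\Big).
\]
This proves (b). \qed

\subsection{Proof of Theorem \ref{t4}}

Take either method as the reference. All estimates below hold almost surely. By Lemma~\ref{adabound} and \eqref{w},
\begin{equation}\label{small}
|\eta_nG_n|+|w_n|+|h_n-h_{n-1}|=O\big(\sqrt{\log n/n}\big),\qquad|h_n|=O(\sqrt{\log n}).
\end{equation}
In particular, $(\eta_nG_n)\in\ell^4$. We also have $\sum_{k\le n}|h_k|^2=O(\sqrt n\log n)$, and summing over dyadic blocks gives $\sum_n|h_n|^2/n<\infty$.

\emph{The control.} Set $u_1=0$. For $n\ge2$, put $U_n=D_n+\eta'_{n-1}h_{n-1}$, and let $f_n$ be the projection of $U_n$ onto the closed ball of radius $n^{-3/8}$ around the origin. Define the predictable control
\[
u_n=h_n-h_{n-1}+f_n .
\]

\emph{The accumulators.} By \eqref{small}, $|u_n|=O(n^{-3/8})$, so $\sum_{k\le n}|u_k|^2=O(n^{1/4})$. Lemma~\ref{adabound}, the Cauchy--Schwarz inequality and \eqref{slln} give
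\[
S'_n-S_n=S'_0-S_0+\sum_{k\le n}\big(2\ip{a_k}{u_k}+2\ip{\xi_k}{u_k}+|u_k|^2\big)=O\big(n^{3/8}\sqrt{\log n}\big).
\]
Consequently,
\[
\eta'_n\asymp n^{-1/2},\qquad|\eta'_n-\eta_n|=O\big(n^{-9/8}\sqrt{\log n}\big),\qquad\eta'_{n-1}-\eta'_n=O\big(n^{-3/2}\log n\big).
\]

\emph{The tracking error.} Since $D_{n+1}=D_n-\eta'_n(G_n+u_n)+\eta_nG_n$,
\[
U_{n+1}=U_n-\eta'_nf_n-(\eta'_n-\eta_n)G_n+(\eta'_n-\eta'_{n-1})h_{n-1}.
\]
The last two terms are $O(n^{-9/8}\log n)$. For some $\delta>0$ and all large $n$ we have $\delta n^{-1/2}\le\eta'_n\le1$, and therefore
\begin{equation}\label{track}
|U_{n+1}|\le|U_n|-\eta'_n\min\big(|U_n|,n^{-3/8}\big)+o\big(n^{-11/10}\big).
\end{equation}

Suppose that $|U_n|>n^{-3/5}$ for all large $n$. Then the error in \eqref{track} is eventually at most half of the subtracted term. So $|U_n|$ is bounded, and $|U_{n+1}|\le(1-\delta'n^{-7/8})|U_n|$ for some $\delta'>0$ and all large $n$. This forces decay faster than any power of $n$, a contradiction. Hence $|U_n|\le n^{-3/5}$ for arbitrarily large $n$.

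The map $t\mapsto t-\eta'_n\min(t,n^{-3/8})$ is non-decreasing. For large $n$, the bound $|U_n|\le n^{-3/5}$ therefore implies
\[
|U_{n+1}|\le n^{-3/5}-\tfrac\delta2n^{-11/10}\le(n+1)^{-3/5}.
\]
By induction, $|f_n|\le|U_n|\le n^{-3/5}$ for all large $n$.

\emph{Conclusion.} We have shown that $f\in\ell^2$. The sequence $D_n=U_n-\eta'_{n-1}h_{n-1}$ is in $\ell^2$ and is $O(\sqrt{\log n/n})$. Thus Lemma~\ref{reduce} applies. By \eqref{virt}, the lags $l_n$ and $l'_n$ are also $O(\sqrt{\log n/n})$, and hence so is $\theta'_n-\theta_n$. Every event that is invariant under such perturbations and null for the method of the follower is therefore null for the reference. Exchanging the two roles proves the theorem. \qed

\end{document}
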